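\documentclass[12pt,a4paper]{article}
\usepackage{times,fullpage,amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\girth}{\mathrm{girth}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\SLO}{\mathrm{SLO}}
\newcommand{\NWMS}{\textsc{nwms}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Local-Optimality Implies Strong Local-Optimality\\ at All Large Heights in Left-Regular Tanner Codes}
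\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local-optimality is a maximum-likelihood certificate for Tanner codes that depends on a height and on a vector of level weights. Halabi and Even showed that a more demanding certificate, strong local-optimality, passes from height $h$ to the multiples of $h$. We consider Tanner graphs with variable degrees at least two. If the graph is left-regular, we prove that ordinary local-optimality, at one height and with arbitrary weights, implies strong local-optimality with unit weights at every height above an explicit threshold. The threshold depends on the margin of the given certificate, and it is attained on cycles. In irregular graphs the same conclusion follows from strong local-optimality, but not from ordinary local-optimality. We also determine which changes of weights are valid regardless of the margin, both between strong certificates over all Tanner codes, and from ordinary to strong certificates in left-regular graphs of large girth. In particular, a codeword of a left-regular LDPC code that is certified once, with any weights, is the certified output of unit-weight normalized min-sum decoding in all but finitely many iterations.
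\end{abstract}

\section{Introduction}\label{sec:intro}

A locally-optimal codeword of a Tanner code is the unique solution of both maximum-likelihood (ML) decoding and linear-programming (LP) decoding~\cite{ADS09,HE14}. The certificate involves a height $h$, which is the number of iterations of an associated message-passing decoder, and a vector $w$ of level weights. This paper compares certificates with different values of these two parameters. The comparison addresses two questions: (1)~If a codeword is certified after $h$ iterations, is it certified after every sufficiently large number of iterations? (2)~Can carefully chosen weights certify a codeword that unit weights never certify?

\emph{Previous Work:}
Building on Koetter and Vontobel~\cite{KV06}, Arora, Daskalakis and Steurer~\cite{ADS09} defined local-optimality for regular low-density parity-check (LDPC) codes, and obtained noise thresholds by a suitable choice of weights. Vontobel~\cite{Von10} removed the restrictions on girth and regularity. Halabi and Even~\cite{HE14} treated general Tanner codes. For single parity-check (SPC) local codes they gave the normalized weighted min-sum (\NWMS) decoder, which finds a locally-optimal codeword of height $h$ in $h$ iterations. For regular LDPC codes, Jian and Pfister~\cite{JP14} deduced ML-optimality from consistent convergence or divergence of suitably weighted min-sum messages.

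The closest work, and the strongest height hierarchy of which we are aware, is that of Halabi and Even~\cite{HE12}. They introduced \emph{strong local-optimality} and proved that it passes from height $h$ to height $kh$, provided that the new weight vector is a concatenation of $k$ scaled copies of $w$. Their theorem does not cover other heights, other weights, or codewords that are only locally-optimal. Their simulations of a $(3,6)$-regular code suggested that the ordinary and strong certificates coincide at large heights.

\emph{Contribution:}
We assume throughout that variable nodes have degree at least two. The main new tool is a \emph{re-rooting} lemma for left-regular graphs (Lemma~\ref{lemma:reroot}). It converts an ordinary certificate of height $h$ into a strong certificate of height $2h+1$ with no loss of margin.

We prove two hierarchies.
(1)~A \emph{hierarchy for all large heights} (Theorem~\ref{thm:main}), which is the main result. Suppose that the graph is left-regular and that $x$ is locally-optimal at height $h$, with any weights and with margin $\eps$. Then $x$ is strongly locally-optimal with unit weights at every height
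\[
H>2h\,(1+\nu/\eps),
\]
where $-\nu$ is the smallest normalized log-likelihood ratio relative to $x$. For a strong certificate the statement holds in irregular graphs too, with $h-1$ in place of $2h$. Both thresholds are attained on cycles. Hence, in left-regular graphs, the answer to the first question is yes, the answer to the second is no, and the coincidence observed in~\cite{HE12} is a theorem (Corollary~\ref{cor:limit}).
(2)~A \emph{convolution hierarchy} (Theorem~\ref{thm:conv}), which does not depend on the margin and contains the height hierarchy of~\cite{HE12}. With suitable weights it carries a strong certificate to every height $H\geqslant h$, and, in left-regular graphs, an ordinary certificate to every height $H\geqslant 2h+1$. It has an exact converse, over all Tanner codes in the first case and for large girth in the second (Theorem~\ref{thm:converse}).

\paragraph{Organization.}
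Section~\ref{sec:prelim} expresses local-optimality in terms of margins, and Section~\ref{sec:reroot} presents re-rooting. The two hierarchies appear in Sections~\ref{sec:conv} and~\ref{sec:main}, and Section~\ref{sec:limit} describes their limit. The examples in Section~\ref{sec:examples} show that the thresholds are tight and that left-regularity cannot be dropped. Section~\ref{sec:discussion} discusses the consequences for decoding.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Graph Terminology.}
We write $\calN_G(v)$ and $\deg_G(v)$ for the neighborhood and the degree of a node $v$ in a graph $G$. A path may repeat nodes; it is \emph{backtrackless} if it never traverses an edge and immediately returns along it. The number of edges of a path $p$ is $|p|$, and its last node, or \emph{target}, is $t(p)$.

\paragraph{Tanner codes.}
A Tanner graph $G=(\calV\cup\calJ,E)$ is a finite bipartite graph with $N$ variable nodes $\calV$ and with local-code nodes $\calJ$. Each $C\in\calJ$ carries a binary linear code on the coordinates $\calN_G(C)$. The Tanner code $\calC$ consists of the words in $\{0,1\}^{\calV}$ that satisfy all local codes. Let $d^*$ be the least minimum distance of a local code, and fix an integer $2\leqslant d\leqslant d^*$. All variable nodes are assumed to have degree at least $2$, and all local-code nodes degree at least $d$. The graph is \emph{left-regular} if all variable nodes have the same degree $d_L$. This puts no further condition on the local-code nodes.

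\paragraph{Communicating over memoryless channels.}
The channel output is represented by its log-likelihood ratio (LLR) vector $\lambda\in\R^{N}$, and an ML codeword minimizes $\langle\lambda,x\rangle$ over $\calC$. For a codeword $x$ and an LLR vector $\lambda$, set
\[
\mu_v\triangleq\frac{(-1)^{x_v}\lambda_v}{\deg_G(v)},\qquad \nu\triangleq-\min_{v\in\calV}\mu_v .
\]

\paragraph{Level weights.}
Scaling the weights does not change a certificate. We therefore take them from the set $W_h$ of non-negative vectors in $\R^h$ with sum $1$. Entries with an index out of range are zero. The \emph{unit weights} $u^H\in W_H$ and the \emph{binomial weights} $b^H\in W_H$ are given by $u^H_\ell\triangleq1/H$ and $b^H_\ell\triangleq2^{1-H}\binom{H-1}{\ell-1}$. The \emph{convolution} of $\alpha\in W_k$ and $w\in W_h$ is the vector $\alpha\star w\in W_{k+h-1}$ with $(\alpha\star w)_m\triangleq\sum_i\alpha_iw_{m-i+1}$.

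\paragraph{Deviations.}
The nodes of the \emph{path-prefix tree} $\calT_r^{2h}(G)$ are the backtrackless paths of length at most $2h$ that start at $r\in\calV$. The children of a path are its extensions by one edge. A node $p$ is a \emph{variable path} or a \emph{local-code path} according to the type of $t(p)$. The \emph{level} of a variable path $p$ is $|p|/2$.

\begin{definition}[$d$-tree and reduced $d$-tree, \cite{HE14,HE12}]
A \emph{$d$-tree} of height $2h$ is a subtree of some $\calT_r^{2h}(G)$ that contains the root, in which each variable path keeps all of its children and each local-code path keeps exactly $d-1$ children. A \emph{reduced $d$-tree} is defined in the same way, except that the root keeps all of its children but one.
\end{definition}

Let $\calT$ be a tree of either kind, of height $2h$. Consider the walk that starts at the root and repeatedly moves to a uniformly random child, and let $P_\calT(p)$ be the probability that it visits $p$. For $1\leqslant\ell\leqslant h$ and $w\in W_h$ define
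\[
a_\ell(\calT)\triangleq\sum_{p\in\calT:\ |p|=2\ell}P_\calT(p)\,\mu_{t(p)},\qquad
\cost_w(\calT)\triangleq\sum_{\ell=1}^h w_\ell\,a_\ell(\calT).
\]
Each child of the root determines a \emph{branch} of $\calT$. The cost of a branch is obtained by conditioning the walk on entering it, so $\cost_w(\calT)$ is the average cost of the branches.

If $\calT$ has $c$ branches, then its \emph{deviation} in~\cite{HE12} is the vector
\[
\beta_v=\frac{c}{\deg_G(v)}\sum_{p\in\calT:\ t(p)=v}w_{|p|/2}\,P_\calT(p),
\]
and the test associated with it is $\sum_v(-1)^{x_v}\lambda_v\beta_v>0$. The left-hand side equals $c\cdot\cost_w(\calT)$. The next definition is therefore equivalent to those of~\cite{HE14,HE12}.

\paragraph{Local-Optimality Characterization.}
We keep track of the amount by which the tests are passed.

\begin{definition}[margins and local-optimality]
For $w\in W_h$, the \emph{margin} $\eps(w)$ is the minimum of $\cost_w$ over all $d$-trees of height $2h$. The \emph{strong margin} $\sigma(w)$ is the minimum over all reduced $d$-trees of height $2h$. The codeword $x$ is \emph{$(h,w,d)$-locally optimal} w.r.t.\ $\lambda$ if $\eps(w)>0$, and \emph{$(h,w,d)$-strongly locally-optimal} if $\sigma(w)>0$. The sets of such pairs $(x,\lambda)\in\calC\times\R^N$ are denoted by $\LO_\calC(h,w,d)$ and $\SLO_\calC(h,w,d)$.
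\end{definition}

Deleting a uniformly random branch of a $d$-tree leaves a reduced $d$-tree with the same expected cost. Moreover, every cost is an average of entries of $\mu$. Hence
\begin{equation}\label{eqn:order}
-\nu\leqslant\sigma(w)\leqslant\eps(w)\leqslant\max_v\mu_v .
\end{equation}
The middle inequality is the margin form of the inclusion $\SLO_\calC\subseteq\LO_\calC$ proved in~\cite{HE12}. The following known theorem is needed only to interpret our results in terms of decoding.

\begin{theorem}[\cite{HE14}]\label{thm:known}
If $(x,\lambda)\in\LO_\calC(h,w,d)$, then $x$ is the unique ML codeword and the unique optimum of LP decoding. If, in addition, the local codes are SPC codes and $d=2$, then \NWMS\ with weights $w$ outputs $x$ after $h$ iterations.
\end{theorem}

\section{Re-rooting Subtrees of a Path-Prefix Tree}\label{sec:reroot}

We bound the cost of a tall tree by averaging over short trees inside it. The first lemma uses the subtrees that hang from one level. This is the decomposition of~\cite{HE12}, where the level is a multiple of $h$.

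\begin{lemma}[hanging subtrees]\label{lemma:hang}
Let $\calT$ be a reduced $d$-tree of height $2H$, and let $w\in W_h$. For every $0\leqslant j\leqslant H-h$,
\[
\sum_{\ell=1}^hw_\ell\,a_{j+\ell}(\calT)\geqslant\sigma(w).
\]
\end{lemma}
\begin{proof}
Let $p$ be a variable path at level $j$. It has $\deg_G(t(p))-1$ children. So $p$ and its descendants down to level $j+h$ form a copy of a reduced $d$-tree $\calT_p$ rooted at $t(p)$. Conditioning on the position of the walk at level $j$ shows that the sum equals $\sum_pP_\calT(p)\cost_w(\calT_p)$.
\end{proof}

Hanging subtrees are reduced, so ordinary local-optimality does not apply to them. We use instead the ball around a deep node, which also extends towards the root. Viewed from its center, this ball is a $d$-tree. A single ball weighs the nodes of a level unevenly, but in a left-regular graph the average over all centers at one level weighs them evenly.

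For a left-regular graph, let $\kappa\triangleq(d_L-1)(d-1)$ and $S_\ell\triangleq d_L(d-1)\kappa^{\ell-1}$. Thus $S_\ell$ is the number of nodes at level $\ell$ of a $d$-tree. For $\ell\geqslant1$ and integer $s$, define
\begin{equation}\label{eqn:count}
n(\ell,s)\triangleq
\begin{cases}
\kappa^\ell & s=0,\\
(d-2)\,\kappa^{\ell-i} & s=2i-1,\ 1\leqslant i\leqslant\ell,\\
(d_L-2)(d-1)\,\kappa^{\ell-i-1} & s=2i,\ 1\leqslant i<\ell,\\
1 & s=2\ell,\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
The \emph{re-rooted weights} of $w\in W_h$ are
\begin{equation}\label{eqn:hat}
\hat w_m\triangleq\sum_{\ell=1}^hw_\ell\cdot\frac{n(\ell,\,h+1+\ell-m)}{S_\ell},\qquad 1\leqslant m\leqslant 2h+1 .
\end{equation}
For instance, if $d_L=3$, $d=2$ and $w=(1)$, then $\hat w=(\frac13,0,\frac23)$.

\begin{lemma}[re-rooting]\label{lemma:reroot}
Let $G$ be left-regular and let $w\in W_h$. Then $\hat w\in W_{2h+1}$ and
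\[
\sigma(\hat w)\geqslant\eps(w).
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:reroot}.
\end{proof}

Averaging local trees over their centers is the method used in~\cite{KV06,ADS09} to decompose a codeword; here it is applied to a reduced $d$-tree. For $d=2$, the numbers~\eqref{eqn:count} are the classical sizes of intersections of spheres with horocycles in a homogeneous tree (see, e.g.,~\cite{CGP20}).

\section{Convolution Hierarchy of Local-Optimality}\label{sec:conv}

We begin with the inclusions that hold however small the margin is.

\begin{theorem}[convolution hierarchy]\label{thm:conv}
Let $w\in W_h$ and $\alpha\in W_k$.
\begin{enumerate}
\item[(i)] In every Tanner graph, $\sigma(\alpha\star w)\geqslant\sigma(w)$. Hence
\[
\SLO_\calC(h,w,d)\subseteq\SLO_\calC(h+k-1,\alpha\star w,d).
\]
\item[(ii)] In a left-regular Tanner graph, $\sigma(\alpha\star\hat w)\geqslant\eps(w)$. Hence
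\[
\LO_\calC(h,w,d)\subseteq\SLO_\calC(2h+k,\alpha\star\hat w,d)\subseteq\LO_\calC(2h+k,\alpha\star\hat w,d).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For a reduced $d$-tree $\calT$ of height $2(h+k-1)$, Lemma~\ref{lemma:hang} gives
\[
\cost_{\alpha\star w}(\calT)=\sum_{i=1}^k\alpha_i\sum_{\ell=1}^hw_\ell\,a_{i-1+\ell}(\calT)\geqslant\sigma(w).
\]
This proves (i). For (ii), apply (i) to $\hat w$, and use Lemma~\ref{lemma:reroot} and~\eqref{eqn:order}.
\end{proof}

The height hierarchy of~\cite{HE12} is the case of (i) in which $\alpha$ is supported on $1,h+1,2h+1,\ldots$. Since $b^{H+1}=(\frac12,\frac12)\star b^H$, we also obtain a chain that skips no height.

\begin{corollary}[binomial chain]\label{cor:chain}
In every Tanner graph $\sigma(b^H)$ is non-decreasing in $H$. Hence $\SLO_\calC(H,b^H,d)\subseteq\SLO_\calC(H+1,b^{H+1},d)$ for all $H\geqslant1$.
\end{corollary}

The next theorem is a converse of Theorem~\ref{thm:conv}. Its assumption $w_h>0$ loses nothing, because deleting trailing zeros of $w$ changes neither margin.

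\begin{theorem}[converse of the convolution hierarchy]\label{thm:converse}
Let $w\in W_h$ with $w_h>0$, and let $w'\in W_H$.
\begin{enumerate}
\item[(i)] The inclusion $\SLO_\calC(h,w,d)\subseteq\SLO_\calC(H,w',d)$ holds for all Tanner codes with $d^*\geqslant d$ if and only if $H\geqslant h$ and $w'=\alpha\star w$ for some $\alpha\in W_{H-h+1}$.
\item[(ii)] Let $G$ be left-regular with $\girth(G)>4(H+h)$. Then $\LO_\calC(h,w,d)\subseteq\SLO_\calC(H,w',d)$ if and only if $H\geqslant2h+1$ and $w'=\alpha\star\hat w$ for some $\alpha\in W_{H-2h}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:converse}.
\end{proof}

By (ii), the height $2h+1$ in Lemma~\ref{lemma:reroot} cannot be lowered in general, whatever weights are used. Also, $u^H=\alpha\star u^h$ forces $z^h-1$ to divide $z^H-1$. So by (i), $\SLO_\calC(h,u^h,d)\subseteq\SLO_\calC(H,u^H,d)$ holds for all codes only when $h$ divides $H$. A general unit-weight hierarchy for the remaining heights must therefore use some information about the instance.

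\section{Hierarchy of Local-Optimality for All Large Heights}\label{sec:main}

In this section we show that the margin and the number $\nu$ supply enough information. For $w'\in W_H$, define the \emph{total descent}
\[
\delta(w')\triangleq\sum_{i=1}^H\max\{w'_i-w'_{i+1},0\},\qquad\text{where } w'_{H+1}=0 .
\]
If $w'$ is unimodal, then $\delta(w')$ is its largest entry. Thus $\delta(u^H)=1/H$. The standard estimate $4^{-m}\binom{2m}{m}\leqslant(2m+1)^{-1/2}$ gives $\delta(b^H)\leqslant1/\sqrt H$.

\begin{theorem}[hierarchy for all large heights]\label{thm:main}
Let $x\in\calC$, $\lambda\in\R^N$, $w\in W_h$ and $w'\in W_H$.
\begin{enumerate}
\item[(i)] In every Tanner graph,
\[
\sigma(w')\geqslant\sigma(w)-(h-1)\,\delta(w')\,\big(\sigma(w)+\nu\big).
\]
\item[(ii)] In a left-regular Tanner graph,
\[
\sigma(w')\geqslant\eps(w)-2h\,\delta(w')\,\big(\eps(w)+\nu\big).
\]
\end{enumerate}
Consequently, let
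\[
H_0\triangleq
\begin{cases}
(h-1)\big(1+\nu/\sigma(w)\big) & \text{if } (x,\lambda)\in\SLO_\calC(h,w,d),\\
2h\big(1+\nu/\eps(w)\big) & \text{if } (x,\lambda)\in\LO_\calC(h,w,d)\text{ and $G$ is left-regular,}
\end{cases}
\]
where either value may be used if both conditions hold. Then $(x,\lambda)\in\SLO_\calC(H,u^H,d)$ for every $H>H_0$, and $(x,\lambda)\in\SLO_\calC(H,b^H,d)$ for every $H>H_0^2$.
\end{theorem}
\begin{proof}
Let $(f,k,s)$ be $(w,h,\sigma(w))$ in case (i), and $(\hat w,2h+1,\eps(w))$ in case (ii). In both cases $f\in W_k$ and $\sigma(f)\geqslant s\geqslant-\nu$, by Lemma~\ref{lemma:reroot} and~\eqref{eqn:order}.

We pack shifted copies of $f$ under $w'$. For $1\leqslant i,m\leqslant H$, let
\[
\alpha_i\triangleq\min\{w'_i,\ldots,w'_{i+k-1}\},\qquad A\triangleq\sum_{i=1}^H\alpha_i,\qquad \rho_m\triangleq w'_m-\sum_{i=1}^H\alpha_if_{m-i+1}.
\]
If $f_{m-i+1}\neq0$, then $i\leqslant m\leqslant i+k-1$, and so $\alpha_i\leqslant w'_m$. Hence $\rho_m\geqslant0$. Moreover, $\alpha_i=0$ for $i>H-k+1$, and so $\sum_m\rho_m=1-A$.

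Let $\calT$ be a reduced $d$-tree of height $2H$. By Lemma~\ref{lemma:hang} and the bound $a_m(\calT)\geqslant-\nu$,
\begin{align*}
\cost_{w'}(\calT)&=\sum_{i=1}^{H-k+1}\alpha_i\sum_{\ell=1}^kf_\ell\,a_{i-1+\ell}(\calT)+\sum_{m=1}^H\rho_m\,a_m(\calT)\\
&\geqslant As-(1-A)\nu\;=\;s-(1-A)(s+\nu).
\end{align*}
The difference $w'_i-\alpha_i$ is at most the sum of the descents between positions $i$ and $i+k-1$. Therefore
\[
1-A=\sum_{i=1}^H(w'_i-\alpha_i)\leqslant\sum_{j=0}^{k-2}\sum_{i=1}^H\max\{w'_{i+j}-w'_{i+j+1},0\}\leqslant(k-1)\,\delta(w').
\]
Because $s+\nu\geqslant0$, both inequalities follow. If $s>0$, then they read $\sigma(w')\geqslant s\,(1-H_0\,\delta(w'))$. The last assertion follows from $\delta(u^H)=1/H$ and $\delta(b^H)\leqslant1/\sqrt H$.
\end{proof}

The theorem makes no assumption on the girth. On the binary symmetric channel (BSC) and the binary-input additive white Gaussian noise (BI-AWGN) channel, it yields statements in which the margin no longer appears.

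\begin{corollary}[BSC and BI-AWGN channel]\label{cor:channels}
Let $G$ be left-regular.
\begin{enumerate}
\item[(i)] Let $\lambda$ be an LLR vector of a BSC. If $(x,\lambda)\in\LO_\calC(h,u^h,d)$, then $(x,\lambda)\in\SLO_\calC(H,u^H,d)$ for every $H>2h(1+hS_h)$. This threshold depends only on $h$, $d_L$ and $d$.
\item[(ii)] Let $x$ be transmitted over a BI-AWGN channel of any noise level. For all $w\in W_h$ and $H\geqslant1$,
\[
\Pr\big\{(x,\lambda)\in\LO_\calC(h,w,d)\setminus\SLO_\calC(H,u^H,d)\big\}\leqslant\frac{4h}{H}\sqrt{\frac{N\ln N}{\pi}} .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(i) All $|\mu_v|$ have a common value $c$, so $\nu\leqslant c$. In a $d$-tree the walk is uniform on the $S_\ell$ nodes of level $\ell$, and $S_\ell$ divides $S_h$. Thus the positive number $\eps(u^h)$ is an integer multiple of $c/(hS_h)$, and $\nu/\eps(u^h)\leqslant hS_h$.

(ii) The $\mu_v$ are i.i.d.\ Gaussian, say with standard deviation $\tau$. Their average $z$ has density at most $\sqrt N/(\tau\sqrt{2\pi})$, and it is independent of the centered vector $\mu'=(\mu_v-z)_v$. Both $\eps(w)-z$ and $R\triangleq\max_v\mu_v-\min_v\mu_v$ are functions of $\mu'$. By~\eqref{eqn:order}, $\eps(w)+\nu\leqslant R$. So by Theorem~\ref{thm:main}(ii), the event implies $0<\eps(w)\leqslant2hR/H$. Given $\mu'$, this confines $z$ to an interval of length $2hR/H$. The claim follows from the standard Gaussian bound $\mathbb{E}[R]\leqslant2\tau\sqrt{2\ln N}$.
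\end{proof}

\section{Limit of the Height Hierarchies}\label{sec:limit}

For a pair $(x,\lambda)$, let $\gamma\triangleq\sup\{\sigma(w)\mid h\geqslant1,\ w\in W_h\}$. This number is finite by~\eqref{eqn:order}. The following corollary shows that its sign decides whether a certificate exists.

\begin{corollary}[common limit]\label{cor:limit}
In every Tanner graph, $\sigma(u^H)$ and $\sigma(b^H)$ converge to $\gamma$, and the following are equivalent:
\begin{enumerate}
\item[(a)] $(x,\lambda)\in\SLO_\calC(h,w,d)$ for some $h$ and $w$, that is, $\gamma>0$;
\item[(b)] $(x,\lambda)\in\SLO_\calC(H,u^H,d)$ for all large $H$;
\item[(c)] $(x,\lambda)\in\SLO_\calC(H,b^H,d)$ for all large $H$.
\end{enumerate}
If $G$ is left-regular, then also $\sup_{h,w}\eps(w)=\lim_H\eps(u^H)=\gamma$, and these conditions are equivalent to:
\begin{enumerate}
\item[(d)] $(x,\lambda)\in\LO_\calC(h,w,d)$ for some $h$ and $w$.
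\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main}(i) gives $\liminf_H\sigma(u^H)\geqslant\sigma(w)$ for every $w$, while $\sigma(u^H)\leqslant\gamma$ by definition. The same holds for $b^H$. If $G$ is left-regular, then $\sigma(w)\leqslant\eps(w)\leqslant\sigma(\hat w)\leqslant\gamma$ for every $w$. All the assertions follow.
\end{proof}

For SPC local codes and $d=2$, the limit can be read from the decoder. Up to a common positive factor, the variable-to-check messages of \NWMS\ with unit weights are $m^0_{v\to C}=\lambda_v/\deg_G(v)$ and
\begin{equation}\label{eqn:nwms}
m^{i+1}_{v\to C}=\frac{\lambda_v}{\deg_G(v)}+\frac1{\deg_G(v)-1}\sum_{C'\in\calN_G(v)\setminus\{C\}}\phi\big(m^i_{v'\to C'}:\ v'\in\calN_G(C')\setminus\{v\}\big).
\end{equation}
Here $\phi$ is the product of the signs of its arguments times their smallest absolute value. Jian and Pfister~\cite{JP14} proved for regular LDPC codes that consistent divergence of these messages implies ML-optimality. The ``only if'' part below is a form of their result.

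\begin{proposition}\label{prop:nwms}
Suppose that the local codes are SPC codes and $d=2$. Then $(-1)^{x_v}m^i_{v\to C}$ tends to $+\infty$ on every edge if and only if $\gamma>0$.
\end{proposition}
\begin{proof}
Let $y^i_{v\to C}\triangleq(-1)^{x_v}m^i_{v\to C}$. Because $x$ satisfies every check, $y^i$ obeys~\eqref{eqn:nwms} with $\mu_v$ as the first term. Let $F:\R^E\to\R^E$ be this update with $\phi$ replaced by the minimum. The map $F$ is monotone and commutes with adding a constant. We have $\phi\geqslant\min$, with equality on non-negative arguments. So $y^{i+1}\geqslant F(y^i)$, with equality if $y^i\geqslant0$. Also, $y^0=F(0)$.

By induction on $H$, the entry $F^{H+1}(0)_{v\to C}$ is the minimum of $\mu_v+\sum_{\ell=1}^Ha_\ell(\calT)$ over the reduced $2$-trees $\calT$ of height $2H$ rooted at $v$ whose missing branch is $C$. Hence the smallest entry of $F^{H+1}(0)$ is within $\|\mu\|_\infty$ of $H\sigma(u^H)$.

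If $\gamma>0$, then $H\sigma(u^H)\to\infty$ by Corollary~\ref{cor:limit}, and $y^H\geqslant F^{H+1}(0)$ diverges. Conversely, if all entries of $y^i$ tend to $+\infty$, choose $j$ with $y^i\geqslant0$ for all $i\geqslant j$. Then $y^{j+k}=F^k(y^j)\leqslant F^k(0)+\|y^j\|_\infty$. It follows that $H\sigma(u^H)\to\infty$, and so $\gamma>0$.
\end{proof}

\section{Extremal Examples}\label{sec:examples}

Both examples use SPC local codes, $d=2$ and $x=0^N$. We specify $\mu$, which determines $\lambda$.

\begin{example}[both thresholds in Theorem~\ref{thm:main} are attained]
Let $G$ be a cycle with variable nodes $1,\ldots,2m$ in cyclic order, and let $k\geqslant0$ be an integer. Set $\mu_i=-2k$ for $i\leqslant m$ and $\mu_i=2k+2$ for $i>m$. Then $\nu=2k$, and $\mu_i+\mu_{i+m}=2$ for all $i$ modulo $2m$.

If $m=2h$ and $w=(0,\ldots,0,1)\in W_h$, then $\eps(w)=1$. If $m=h-1\geqslant1$ and $w=(\frac12,0,\ldots,0,\frac12)\in W_h$, then $\sigma(w)=1$. In both cases the corresponding threshold is $H_0=m(2k+1)$. Consider the reduced $2$-tree whose levels $1,\ldots,H_0$ visit the nodes $1,2,\ldots$ around the cycle. The sum of $\mu$ over these levels is $k\cdot2m-2k\cdot m=0$. So $(x,\lambda)\notin\SLO_\calC(H_0,u^{H_0},2)$.
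\end{example}

\begin{example}[left-regularity cannot be dropped]\label{ex:irregular}
Form a rooted tree $U$ on $14$ variable nodes from the two paths $(r,v_1,v_2)$ and $(r,v_3,v_4,v_5,v_6)$, by attaching three leaves to $v_2$ and four leaves to $v_6$. Put a check of degree two on each edge of $U$. Add one more check $Z$, adjacent to $r$ and to the seven leaves. Let $\mu=\mu'+\frac14$, where $\mu'$ is as follows.
\[
\begin{array}{c|ccccc}
\text{node} & r,v_2,v_4,v_6 & v_1,v_5 & v_3 & \text{leaves at }v_2 & \text{leaves at }v_6\\ \hline
\mu' & 0 & -12 & 12 & 4 & 3
\end{array}
\]
The sum $\sum_{C\in\calN_G(v)}\min_{v'\in\calN_G(C)\setminus\{v\}}\mu'_{v'}$ equals $3$ for $v=r$ and $0$ for every other $v$. So $x$ is locally-optimal at height $1$, with margin $\frac14$.

Now consider the $2$-tree of height $2H$ rooted at $r$ that uses the following rule at $Z$. When $Z$ is entered from a leaf of $U$, continue to $r$; when it is entered from $r$, continue to a fixed leaf. The successive variable nodes of the walk, each with the check through which it was entered, form a finite Markov chain. Call a state \emph{forward} if it is $r$ entered through $Z$, or another node entered from its parent in $U$. The forward states form a closed irreducible class. From any other state the chain can climb to $r$ and descend on the other side, so all other states are transient.

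In the forward class, an excursion from $r$ has $4$ nodes and $\mu'$-sum $-8$, or $6$ nodes and $\mu'$-sum $3$, each with probability $\frac12$. Hence the unit-weight cost of the tree converges to
\[
\frac{-8+3}{4+6}+\frac14=-\frac14 .
\]
Thus $(x,\lambda)\notin\LO_\calC(H,u^H,2)$ for all large $H$. By~\eqref{eqn:order} and Corollary~\ref{cor:limit}, $\gamma\leqslant-\frac14$. So $x$ is not strongly locally-optimal for any height and any weights.
\end{example}

\section{Discussion}\label{sec:discussion}

\paragraph{The choice of level weights.}
The error bounds of~\cite{ADS09,HE14} estimate the probability of local-optimality for particular weights, at heights limited by the girth. For a fixed left-regular code and any distribution of $\lambda$, Corollary~\ref{cor:limit} and bounded convergence give
\[
\lim_{H\to\infty}\Pr\big\{(x,\lambda)\in\SLO_\calC(H,u^H,d)\big\}=\Pr\big\{\exists h,w:\ (x,\lambda)\in\LO_\calC(h,w,d)\big\}.
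\]
Every such bound therefore holds, in the limit, for strong certificates with unit weights. For these codes, tuning the weights may reduce the height that is needed, but it does not enlarge the set of words that are eventually certified.

\paragraph{The hierarchies and iterative decoding.}
Consider a left-regular code with SPC local codes. The hierarchy of~\cite{HE12} guarantees that a strongly certified codeword is the output of \NWMS\ infinitely often. By Theorems~\ref{thm:known} and~\ref{thm:main}, one ordinary certificate with any weights guarantees that it is the certified output of unit-weight \NWMS\ in every iteration after $H_0$. By Proposition~\ref{prop:nwms}, such a certificate exists exactly when the messages diverge towards the codeword.

Corollary~\ref{cor:limit} also accounts for the coincidence seen in the simulations of~\cite{HE12}. For each LLR vector, either both unit-weight certificates hold at all large heights, or neither holds at any height. On a finite sample of LLR vectors, the two certified sets are thus equal from some height on.

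\section{Conclusion}\label{sec:conclusion}

We extended the height hierarchy from the multiples of $h$ to all heights above a margin-dependent threshold, and showed that the threshold is attained. In left-regular graphs, re-rooting weakens the hypothesis from strong to ordinary local-optimality, and all the certificates of a given degree $d$ have one common limit. In irregular graphs, ordinary certificates can go beyond that limit (Example~\ref{ex:irregular}). We leave open the description of the pairs that they certify.

\appendix

\section{Proof of Lemma~\ref{lemma:reroot}}\label{app:reroot}

We first describe a single ball. Distances are measured in the undirected tree.

\begin{proposition}\label{prop:ball}
Let $G$ be left-regular, let $\calT$ be a reduced $d$-tree of height $2H$, and let $p\in\calT$ be a variable path at level $j$, where $h+1\leqslant j\leqslant H-h$. Let $\calB_p$ be the ball of radius $2h$ around $p$ in $\calT$, rooted at $p$.
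\begin{enumerate}
\item[(i)] There is a target-preserving isomorphism from $\calB_p$ to a $d$-tree of height $2h$ rooted at $t(p)$.
\item[(ii)] For $1\leqslant\ell\leqslant h$, exactly $n(\ell,s)$ nodes at distance $2\ell$ from $p$ lie at level $j+\ell-s$ of $\calT$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Map $q\in\calB_p$ to the sequence of targets along the simple path from $p$ to $q$ in $\calT$. Distinct neighbors of a node of $\calT$ have distinct targets. So this sequence is a backtrackless path in $G$, and the map embeds $\calB_p$ in $\calT_{t(p)}^{2h}(G)$. A variable path at distance less than $2h$ from $p$ has level between $2$ and $H-1$, so it has $d_L$ neighbors in $\calB_p$. A local-code path in $\calB_p$ is at distance at most $2h-1$ from $p$, so it has $d$ neighbors in $\calB_p$. Hence the image is a $d$-tree.

(ii) A simple path of length $2\ell$ from $p$ ascends $s$ edges and then descends $2\ell-s$ edges, for some $0\leqslant s\leqslant2\ell$. It ends at level $j+\ell-s$, and it does not reach the root. There are $\kappa$ ways to descend one level from a variable path. This gives $\kappa^\ell$ paths for $s=0$, and there is one path for $s=2\ell$.

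If $s=2i-1$, then the path turns at a local-code path. It chooses one of the $d-2$ other children and descends $\ell-i$ further levels. If $s=2i$ with $1\leqslant i<\ell$, then the path turns at a variable path. It chooses one of the $d_L-2$ other children, then one of the $d-1$ children of that node, and descends $\ell-i-1$ further levels. These are the counts in~\eqref{eqn:count}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:reroot}]
Proposition~\ref{prop:ball} implies $\sum_sn(\ell,s)=S_\ell$. For $0\leqslant s\leqslant2\ell\leqslant2h$, the index $h+1+\ell-s$ lies between $1$ and $2h+1$. Hence $\hat w\in W_{2h+1}$.

Let $\calT$ be a reduced $d$-tree of height $2(2h+1)$, and let $L_m$ be its set of nodes at level $m$. Every non-leaf variable path, including the root, has $d_L-1$ children, and every local-code path has $d-1$ children. So $|L_m|=\kappa^m$, and $a_m(\calT)=\kappa^{-m}\sum_{q\in L_m}\mu_{t(q)}$. For the same reason, the automorphisms of $\calT$ as an unlabeled rooted tree act transitively on each $L_m$.

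Fix $1\leqslant\ell\leqslant h$. By transitivity, the number of nodes of $L_{h+1}$ at distance $2\ell$ from $q\in L_m$ is the same for all $q\in L_m$. Call it $M(\ell,m)$. Counting the pairs in $L_{h+1}\times L_m$ at distance $2\ell$ in two ways gives
\[
\kappa^m\,M(\ell,m)=\kappa^{h+1}\,n(\ell,\,h+1+\ell-m).
\]
For $p\in L_{h+1}$, the walk in $\calB_p$ is uniform on the $S_\ell$ nodes at distance $2\ell$ from $p$. Therefore
\begin{align*}
\frac1{\kappa^{h+1}}\sum_{p\in L_{h+1}}a_\ell(\calB_p)
&=\frac1{\kappa^{h+1}S_\ell}\sum_{m=1}^{2h+1}M(\ell,m)\sum_{q\in L_m}\mu_{t(q)}\\
&=\sum_{m=1}^{2h+1}\frac{n(\ell,\,h+1+\ell-m)}{S_\ell}\;a_m(\calT).
\end{align*}
Multiply by $w_\ell$ and sum over $\ell$. By~\eqref{eqn:hat} and Proposition~\ref{prop:ball}(i),
\[
\cost_{\hat w}(\calT)=\frac1{|L_{h+1}|}\sum_{p\in L_{h+1}}\cost_w(\calB_p)\geqslant\eps(w).
\]
Taking the minimum over $\calT$ proves the lemma.
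\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\begin{proof}
Sufficiency is Theorem~\ref{thm:conv}. For necessity, let $(f,k)$ be $(w,h)$ in case (i), and $(\hat w,2h+1)$ in case (ii). Assume that $w'$ is not of the stated form. We construct an LLR vector for which $x=0^N$ violates the inclusion.

\emph{A separating vector.} Consider the shifts of $f$ by $0,\ldots,H-k$ positions, as vectors in $\R^H$; there are none if $H<k$. They and $w'$ all have sum $1$, so the assumption says that $w'$ is outside the cone that they generate. By Farkas' lemma, some $y\in\R^H$ has a non-negative inner product with every shift and a negative one with $w'$. After adding a sufficiently small $\eta>0$ to all entries of $y$, we have
\begin{equation}\label{eqn:farkas}
\langle y,w'\rangle<0,\qquad\sum_{m=1}^kf_m\,y_{i+m}\geqslant\eta\quad\text{for } 0\leqslant i\leqslant H-k .
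\end{equation}

\emph{The graph and the LLR vector.} In case (ii) the graph is given. In case (i), choose $d_L\geqslant3$ with $(d_L-2)\eta>\|y\|_\infty$. Let $G$ be a $(d_L,d)$-regular bipartite graph of girth greater than $4(H+h)$. Finite biregular bipartite graphs of arbitrarily large girth exist for all degrees at least two~\cite{FLSUW95}. Use repetition codes of length $d$ as the local codes, so that $d^*=d$.

Fix a reduced $d$-tree $\calT$ of height $2H$. By the girth assumption, $\calT$ and all trees of height $2h$ are mapped injectively to $G$, and we regard them as subgraphs of $G$. Let $X$ be the set of variable nodes of $\calT$ other than its root. Choose $\lambda$ so that $\mu_v=y_\ell$ if $v\in X$ is at level $\ell$, and $\mu_v=K$ if $v\notin X$, where $K>0$ is large. Then $\sigma(w')\leqslant\cost_{w'}(\calT)=\langle y,w'\rangle<0$.

It remains to show that $\cost_w(\calS)>0$ for every tree $\calS$ of height $2h$, where $\calS$ is a reduced $d$-tree in case (i) and a $d$-tree in case (ii).

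\emph{Trees with a leaf outside $X$.} If $q$ is such a leaf, then $\cost_w(\calS)\geqslant w_hP_\calS(q)K-\|y\|_\infty$. There are finitely many trees and $w_h>0$, so one choice of $K$ makes all these costs positive.

\emph{Trees with all leaves in $X$.} In both cases $\calS$ has at least two branches. So each edge of $\calS$ lies on a simple path of length $4h$ between two leaves. These leaves are also joined by a simple path of length at most $4H$ in $\calT$. By the girth assumption the two paths coincide. Hence $\calS\subseteq\calT$.

Let $p$ be the root of $\calS$, and let $j$ be its level in $\calT$. At most one branch of $\calS$ starts towards the root of $\calT$. Every other branch descends $h$ levels in $\calT$. Thus $j+h\leqslant H$, and each descending branch has cost $\sum_\ell w_\ell\,y_{j+\ell}$.

In case (i), at least $d_L-2$ of the $d_L-1$ branches descend, and each of them costs at least $\eta$ by~\eqref{eqn:farkas}. The remaining branch costs at least $-\|y\|_\infty$. By the choice of $d_L$, we get $\cost_w(\calS)>0$.

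In case (ii), every non-leaf node of $\calS$ has degree $d_L$ or $d$ in $\calS$, according to its type. No node of that type has larger degree in $\calT$, so $\calS$ is the whole ball of radius $2h$ around $p$. The root of $\calT$ is not a leaf of $\calS$, since it is outside $X$. It is not a non-leaf node of $\calS$, since its degree in $\calT$ is $d_L-1$. Therefore $j\geqslant h+1$. By Proposition~\ref{prop:ball}(ii), \eqref{eqn:hat} and~\eqref{eqn:farkas},
\[
\cost_w(\calS)=\sum_{\ell=1}^hw_\ell\sum_{s=0}^{2\ell}\frac{n(\ell,s)}{S_\ell}\,y_{j+\ell-s}=\sum_{m=1}^{2h+1}\hat w_m\,y_{(j-h-1)+m}\geqslant\eta>0 .\qedhere
\]
\end{proof}

\end{document}
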